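\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\OR}{\operatorname{OR}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pol}{\mathcal{P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\textbf{How Many Tests Does Biological Invariance Require?}\\[4pt]
\large Exact identification thresholds for physiology with more than two states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Background.} Biological invariance is the hypothesis that outcomes depend on latent physiology in the same way at every clinical site. Shahin and colleagues showed that it is not identifiable from a learned representation, and that two tests with independent errors identify it when physiology is binary. We determine how far this remedy extends.

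\noindent\textbf{Methods.} We study two sites, a binary outcome, at most \(k\) latent states, and \(m\) conditionally independent tests. Each test has an unknown distribution that is the same at both sites and differs between any two states.

\noindent\textbf{Results.} Biological invariance is identifiable if and only if \(m\ge 2(k-1)\). If the site multiplies the odds of the outcome by one factor in all states, the exact condition is \(m\ge\frac32(k-1)\). If the tests also rank the states in the same order, it is \(m\ge\frac43(k-1)\). In the last two cases the odds ratio itself is identified at the threshold. With one test fewer, any two prescribed odds ratios are attained by a pair of observationally equivalent models. Without a common odds ratio, \(\frac43(k-1)\) ordered tests still exclude a reversal of the site effect in every state. The standardized risk difference needs \(2(k-1)\) tests even under both restrictions. The thresholds are the same for binary and continuous tests.

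\noindent\textbf{Conclusions.} Two tests suffice only for binary physiology. For richer physiology, a severity-adjusted odds ratio is identified with about two-thirds of the tests needed to guarantee recovery of the latent model, and this fraction cannot be lowered.
\end{abstract}

\section{Introduction}

Two hospitals can report different mortality among patients with identical test results even though a patient in a given physiological state would fare equally well at either. Tests measure physiology with error, so patients who look alike need not be alike. Shahin and colleagues \cite{shahin} formalized this problem for electronic health records and proved that a learned representation does not identify whether the outcome mechanism is shared across sites. They also gave a remedy (their Proposition~5). If physiology has two states and case mix differs between two sites, then two tests with independent errors identify the mechanism at each site.

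A third state already defeats this remedy. Section~\ref{sec:example} gives two three-state models that produce the same data on two tests. In one the site has no effect, and in the other it multiplies the odds of death by \(3/2\) in every state. How many tests are needed when there are \(k\) states? Existing theory guarantees recovery of the latent classes from \(2k-1\) tests \cite{tahmasebi} and adjustment for them from \(2k-2\) \cite{kurokipearl,miao}. Deciding whether a site effect exists is a smaller task than either.

This paper gives the exact answer (Theorem~\ref{thm:exact}). An effect that may be confined to one state requires \(2(k-1)\) tests. An effect with a common odds ratio, as in logistic adjustment for severity, requires \(\lceil\frac32(k-1)\rceil\). If the states are severity levels along which every test becomes more likely to be positive, it requires \(\lceil\frac43(k-1)\rceil\). All three numbers equal two when \(k=2\), so binary physiology cannot reveal the distinction.

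The fractions come from a constraint on the ways in which identification can fail. If two equivalent models disagree about the site effect throughout, their site-by-outcome tables are, up to scale, values of one matrix polynomial of degree at most \(2k-2-m\) (Lemma~\ref{lem:structure}). Comparing an odds ratio with a fixed number is a quadratic condition on a table, so along this polynomial the comparison can change direction at most \(2(2k-2-m)\) times. In the simplest ordered case, agreement on \(m\) tests forces the states of the two models to alternate at least \(m+1\) times. These counts conflict exactly when \(m\ge\frac43(k-1)\). Theorem~\ref{thm:upper} proves the bound in general, and Theorem~\ref{thm:lower} constructs models that attain it.

\section{Background and related work}

\textbf{Latent-class identification.} Hui and Walter \cite{huiwalter} identified two latent classes from two tests in two populations. Mixtures of \(k\) binomial distributions require \(2k-1\) trials \cite{teicher}. The same threshold is sharp for non-identical binary tests that each separate all classes \cite{tahmasebi}, and near-optimal algorithms are known at that threshold \cite{gordon}. Kruskal's theorem \cite{kruskal} gives identification from \(2\lceil\log_2k\rceil+1\) tests outside a null set of parameters \cite{allman}. Like Shahin and colleagues, we ask for identification over the whole model class.

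\textbf{Proxies and measurement invariance.} Effects adjusted for a latent variable are identified from two proxies of full rank \cite{kurokipearl,miao}, or from one whose error mechanism is known \cite{kurokipearl,vollmer}. Guaranteeing full rank takes \(k-1\) binary tests per proxy. Under such rank conditions, the distribution of treatment effects can be identified even when the mixture is not \cite{mazaheri}. Recent approaches through the full latent law use three conditionally independent proxies \cite{saha,guo}. In psychometrics, the analogue of biological invariance is measurement invariance of an item, and the failure of conditioning on an observed score is well established \cite{meredith}.

\textbf{Relation to known identification results.} Sufficiency of \(2(k-1)\) tests is the standard two-proxy argument, which we include for completeness. Lemma~\ref{lem:growth} adapts Lemma~4 of Bachoc, Serra, and Z\'emor \cite{bachoc} from field extensions to functions on a finite set. The principle that slow growth of product spaces forces polynomial structure is also known for linear codes \cite{mirandola}. One step of Lemma~\ref{lem:structure} is a form of the classical uniqueness of a rational normal curve through enough points \cite{harris}. Our constructions start from the usual device of splitting a signed measure with vanishing moments into two mixtures.

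\textbf{The gap.} When the tests' distributions are unknown, the guarantees above that cover every model need at least \(2k-2\) tests. They leave open whether anything about the site effect is identified with fewer. To our knowledge, the thresholds \(\frac43(k-1)\) and \(\frac32(k-1)\) are new in both directions. Proposition~\ref{prop:rd} shows that they cannot be reached by first recovering the latent model or the average effect.

\section{Formal framework}

\subsection{Variables and data-generating process}

The observed variables are a site \(E\in\{0,1\}\), an outcome \(Y\in\{0,1\}\), and test results \(V_1,\dots,V_m\in\{0,1\}\). Physiology \(Z^\star\) is latent and takes values in a finite set \(\A\). Throughout, \(k\ge2\) and \(m\ge1\). Each state \(t\) has positivity rates and a \(2\times2\) \emph{table},
\[
a_j(t):=P(V_j=1\mid Z^\star=t),\qquad N_t(e,y):=P(Z^\star=t,\,E=e,\,Y=y).
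\]
We write \(N_{ey}\) for the entries of a table, use \(+\) for summation over an index, and set
\[
\OR(N):=\frac{N_{11}N_{00}}{N_{10}N_{01}}.
\]
A matrix is \emph{positive} or \emph{negative} if all four entries are. \emph{Biological invariance} (Assumption~4 of \cite{shahin}) states that \(P(Y=1\mid Z^\star=t,E=e)\) does not depend on \(e\). For positive tables this means \(\OR(N_t)=1\) for every \(t\). The \emph{case mix} at site \(e\) is the law of \(Z^\star\) given \(E=e\).

\subsection{Assumptions}

Table~\ref{tab:assumptions} states five assumptions. H1--H3 hold throughout, and H4 and H5 are used only where named. For two states, H5 says that each test's sensitivity and specificity sum to more than one. Neither the positivity rates nor the exact number of states is known, and the tests may differ from one another.

\begin{table}[ht]
\centering\small
\caption{Assumptions.}\label{tab:assumptions}
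\begin{tabularx}{\linewidth}{@{}lX@{}}
\toprule
Assumption & Statement\\
\midrule
H1 Independent tests & \(V_1,\dots,V_m\) and the pair \((E,Y)\) are mutually independent given \(Z^\star\).\\
H2 Bounded physiology & There are at most \(k\) states, and every table is positive.\\
H3 Separation & Each \(a_j\) takes different values at different states.\\
H4 Common odds ratio & \(\OR(N_t)\) is the same for all \(t\), as in stratified analysis \cite{mantel}.\\
H5 Ordered states & The states can be listed so that every \(a_j\) is strictly increasing.\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Equivalence and identification}

\begin{definition}[model class]
\(\M_{k,m}\) is the set of models with \(m\) tests that satisfy H1--H3. A model is \emph{ordered} if it satisfies H5.
\end{definition}

\begin{definition}[identifiability]
We write \(M\sim M'\) if the two models give the same law of \((E,Y,V_1,\dots,V_m)\). A property or quantity is \emph{identifiable} over a class if equivalent models in that class always agree on it.
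\end{definition}

By H3 we may identify a state with its vector of positivity rates. For models \(M,M'\) with state sets \(\A,\A'\subset[0,1]^m\), put
\[
T:=\A\cup\A',\qquad X:=\A\setminus\A',\qquad X':=\A'\setminus\A,\qquad S:=\A\cap\A'.
\]
With \(n:=|T|\) and \(s:=|S|\), we have
\begin{equation}\label{eq:counts}
n\le 2k-s,\qquad |X|\ge n-k,\qquad |X'|\ge n-k.
\end{equation}
Let \(B_t:=N_t-N'_t\), where an absent state has table zero, and let \(a_I:=\prod_{j\in I}a_j\). The probabilities \(P(E=e,\,Y=y,\,V_j=1\text{ for all }j\in I)\) determine the observed law. Hence \(M\sim M'\) if and only if
\begin{equation}\label{eq:equiv}
\sum_{t\in T}a_I(t)\,B_t=0\qquad\text{for every }I\subseteq\{1,\dots,m\}.
\end{equation}

For a function \(x\) on a finite set, \(\Pol_c(x)\) denotes the span of \(1,x,\dots,x^c\). For distinct real numbers \(x_1,\dots,x_n\) and \(\Pi(z):=\prod_i(z-x_i)\), the leading coefficient in Lagrange's interpolation formula gives
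\begin{equation}\label{eq:lagrange}
\sum_{i=1}^n\frac{f(x_i)}{\Pi'(x_i)}=0\qquad\text{for every polynomial \(f\) of degree at most }n-2.
\end{equation}
When the \(x_i\) are increasing, the numbers \(\Pi'(x_i)\) alternate in sign.

\section{Results}

\subsection{Rank arguments give a baseline}

\begin{proposition}[the two-proxy bound]\label{prop:rank}
Let \(M\sim M'\) in \(\M_{k,m}\).

(i) If \(m\ge2(k-1)\), every table of \(M'\) is proportional to a table of \(M\).

(ii) If \(m\ge k-1\) and either model has equal case mix at the two sites, the models agree about biological invariance.
\end{proposition}

\begin{proof}
Take any \(k-1\) tests and a state \(t\in\A\). Assign a different one of these tests, \(j(u)\), to each other state \(u\). By H3, \(\prod_{u\ne t}\bigl(a_{j(u)}-a_{j(u)}(u)\bigr)\) vanishes at every state of \(\A\) except \(t\). So the matrix \((a_I(t))_{I,t}\), with \(I\) ranging over subsets of these tests, has full column rank. The same holds for \(\A'\).

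(i) For a linear functional \(\lambda\) on tables, form the matrix with entries \(\sum_t\lambda(N_t)a_I(t)a_{I'}(t)\), where \(I\) and \(I'\) range over subsets of two disjoint groups of \(k-1\) tests. The observed law determines this matrix, and its rank is the number of states with \(\lambda(N_t)\ne0\). Taking \(\lambda(N)=N_{++}\) gives \(|\A|=|\A'|\). If a table of \(M'\) were proportional to no table of \(M\), some \(\lambda\) would vanish on it and on no table of \(M\). The rank would then be both equal to and less than \(|\A|\).

(ii) Equal case mix in one model makes the law of the tests the same at both sites. By full rank, case mix is then equal in both models. By full rank again, invariance in either model is equivalent to the observable condition that \((Y,V_1,\dots,V_m)\) has the same law at both sites.
\end{proof}

\subsection{Models that disagree throughout lie on one polynomial curve}

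With fewer than \(2(k-1)\) tests, two proxies of full rank may not exist. We study instead how the span of the products \(a_I\) grows as tests are added.

\begin{lemma}[slow growth; after \cite{bachoc}]\label{lem:growth}
Let \(x\) be a real function on a finite set. Let \(U\ne0\) be a space of real functions on that set containing no nonzero function supported in a single level set of \(x\). Then \(\dim(U+xU)\ge\dim U+1\). If equality holds, then \(U=g\,\Pol_c(x)\) for some function \(g\), where \(c=\dim U-1\).
\end{lemma}

\begin{proof}
If \(xU\subseteq U\), then \(U\) is closed under multiplication by polynomials in \(x\). These include the indicators of the level sets, contradicting the hypothesis. This proves the inequality.

For equality we use induction on \(c\), the case \(c=0\) being immediate. The space \(U_0:=\{f\in U: xf\in U\}\) is the kernel of the surjection \(U\to(U+xU)/U\) given by \(f\mapsto xf\), so it has dimension \(c\). By the inequality, \(U_0+xU_0\subseteq U\) has dimension at least \(c+1\) and therefore equals \(U\). Induction gives \(U_0=g\,\Pol_{c-1}(x)\), and hence \(U=g\,\Pol_c(x)\).
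\end{proof}

Call a function on \(T\) \emph{fractional-linear in \(x\)} if it equals \((\alpha x+\beta)/(\gamma x+\delta)\), where \(\alpha\delta\ne\beta\gamma\) and the denominator has no zero on \(T\). If \(a_j\) is such a function, with denominator \(q_j\), then
\begin{equation}\label{eq:mobius}
\operatorname{span}\{1,a_j\}=\Pol_1(x)/q_j.
\end{equation}

\begin{lemma}[structure of an equivalent pair]\label{lem:structure}
Let \(m\ge k\) and \(M\sim M'\) in \(\M_{k,m}\). Suppose no table of \(M\) is proportional to a table of \(M'\). Then \(|X|,|X'|\ge3\), and there are an integer \(\nu\ge0\) and a function \(x\in\{a_1,\dots,a_m\}\), injective on \(T\), such that

(a) at least \(m-2\nu\) of the tests have \(a_j\) fractional-linear in \(x\);

(b) \(B_t=\lambda_t\,G(x(t))\) for all \(t\in T\), where the \(\lambda_t\) are nonzero scalars and \(G\) is a \(2\times2\) matrix of real polynomials of degree at most \(n-m-2-\nu\).
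\end{lemma}

\begin{proof}
For a set \(J\) of tests, let \(L_J\) be the span of \(\{a_I:I\subseteq J\}\) as functions on \(T\). Write \(L\) for this space when \(J\) contains all tests. By Eq.~\eqref{eq:equiv}, the four functions \(t\mapsto B_t(e,y)\) are orthogonal to \(L\). By hypothesis, no \(B_t\) is zero.

\emph{Step 1: each test increases the dimension.} By H3, a level set of \(a_j\) contains at most one state of each model. It is therefore a single point or a pair \(t\in X\), \(t'\in X'\). A nonzero \(f\in L\) supported there would satisfy \(\sum_tf(t)B_t=0\). This would make some \(B_t\) zero or make \(N_t\) proportional to \(N'_{t'}\), and both are excluded. So Lemma~\ref{lem:growth} applies to every \(L_J\) and every \(a_j\).

Since \(L_{J\cup\{j\}}=L_J+a_jL_J\) for \(j\notin J\), we get \(\dim L\ge m+1\). As \(L^\perp\ne0\), it follows that \(n\ge m+2>k\), so \(X\) and \(X'\) are nonempty. The matrices \(B_t\) then include two that are linearly independent, so \(\dim L^\perp\ge2\). Thus
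\begin{equation}\label{eq:dim}
m+1\le\dim L\le n-2,
\end{equation}
and Eq.~\eqref{eq:counts} gives \(|X|,|X'|\ge3\).

\emph{Step 2: a set of tests after which growth is slow.} Choose \(J\) maximal under inclusion among nonempty sets with \(\dim L_J\ge2|J|\). Such sets exist, because single tests qualify. Put \(r:=|J|\) and \(c:=2r-1\). Some test lies outside \(J\), since \(\dim L\le2k-2<2m\). For every \(l\notin J\), Step~1 and maximality give
\[
2r+1\le\dim L_J+1\le\dim L_{J\cup\{l\}}\le2r+1.
\]
Equality holds throughout, so \(n\ge c+4\) by Eq.~\eqref{eq:dim}, and Lemma~\ref{lem:growth} gives
\begin{equation}\label{eq:LJ}
L_J=g_l\,\Pol_c(a_l)\qquad\text{for every }l\notin J.
\end{equation}
Because \(1\in L_J\), the function \(g_l\) is the reciprocal of a polynomial in \(a_l\) and has no zero.

Suppose \(a_l(t)=a_l(t')\) for some \(l\notin J\). Then all functions in \(L_J\) agree at \(t\) and \(t'\). The rates of the tests in \(J\) belong to \(L_J\). Every other rate \(a_j=(g_ja_j)/g_j\) is a ratio of members of \(L_J\). So all rates agree and \(t=t'\). Hence \(a_l\) is injective for every \(l\notin J\). Fix one such index, and write \(x\) and \(g\) for the corresponding \(a_l\) and \(g_l\).

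\emph{Step 3: the tests outside \(J\) are fractional-linear in \(x\).} Fix \(l\notin J\) and a set \(K\subset T\) of \(c-1\) points. Put \(f:=g_l\prod_{t\in K}(a_l-a_l(t))\). Both \(f\) and \(a_lf\) lie in \(L_J=g\,\Pol_c(x)\) and vanish on \(K\). Each is therefore \(g\prod_{t\in K}(x-x(t))\) times a polynomial in \(x\) of degree at most one. Since \(f\) has no zero off \(K\), their ratio \(a_l\) has the form \((\alpha x+\beta)/(\gamma x+\delta)\) on \(T\setminus K\), with nonzero denominator. Injectivity gives \(\alpha\delta\ne\beta\gamma\).

Any four points of \(T\) lie outside some such \(K\), and three values determine a fractional-linear map. Fixing three points and varying the fourth shows that one map works on all of \(T\).

Set \(\nu:=r-1\). If \(r\ge2\), we have found \(m-r\ge m-2\nu\) fractional-linear tests. If \(J=\{j\}\), then \(\operatorname{span}\{1,a_j\}=g\,\Pol_1(x)\), so \(a_j\) is fractional-linear too and all \(m\) tests qualify. This proves~(a).

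\emph{Step 4: the orthogonal complement.} Eqs.~\eqref{eq:mobius} and~\eqref{eq:LJ} give \(L=h\,\Pol_{m+r-1}(x)\), where \(h:=g/\prod_{l\notin J}q_l\) has no zero. Since \(x\) is injective and \(\dim L<n\), we have \(\dim L=m+r\). Apply Eq.~\eqref{eq:lagrange} to the \(n\) values of \(x\). It shows that the space \(\Pol_{n-m-r-1}(x)/(h\,\Pi'(x))\) is orthogonal to \(L\). This space has dimension \(n-m-r\), so it equals \(L^\perp\). Each entry of \(B\) lies in \(L^\perp\), which proves~(b).
\end{proof}

\subsection{Site effects can be identified when the latent model cannot}

\begin{theorem}[agreement between equivalent models]\label{thm:upper}
Let \(M\sim M'\) in \(\M_{k,m}\).

(i) If \(m\ge\frac32(k-1)\) and \(M\) has common odds ratio \(\rho\), then some state of \(M'\) has odds ratio \(\rho\).

(ii) If \(m\ge\frac43(k-1)\) and both models are ordered, then the intervals
\[
\Bigl[\min_{t\in\A}\OR(N_t),\ \max_{t\in\A}\OR(N_t)\Bigr]
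\quad\text{and}\quad
\Bigl[\min_{t\in\A'}\OR(N'_t),\ \max_{t\in\A'}\OR(N'_t)\Bigr]
\]
intersect.

Both parts also hold with the risk ratio or the risk difference in place of the odds ratio.
\end{theorem}

\begin{proof}
In both parts \(m>k-1\), so \(m\ge k\). For a number \(\rho\), define the quadratic form
\[
Q(N):=N_{11}N_{00}-\rho\,N_{10}N_{01}.
\]
On a positive table it has the sign of \(\OR(N)-\rho\). We use nothing else about \(Q\). The proof therefore covers the risk ratio, with the form \(N_{11}N_{0+}-\rho N_{01}N_{1+}\), and the risk difference, with \(N_{11}N_{0+}-N_{01}N_{1+}-\rho N_{0+}N_{1+}\).

If either conclusion fails, the two models have no odds ratio in common. They then have no proportional tables, and Lemma~\ref{lem:structure} applies. The polynomial \(D:=Q(G)\) satisfies
\begin{equation}\label{eq:degree}
\deg D\le2(n-m-2-\nu).
\end{equation}
Because \(Q(B_t)=\lambda_t^2D(x(t))\), the value \(D(x(t))\) has the sign of \(Q(N_t)\) for \(t\in X\) and the sign of \(Q(N'_t)\) for \(t\in X'\).

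(i) Here \(D\) vanishes at the points \(x(X)\), of which there are at least \(n-k\), and is nonzero on \(x(X')\). Hence \(n-k\le2(n-m-2)\). This gives \(2m\le n+k-4\le3k-4\), a contradiction.

(ii) Choose \(\rho\) strictly between the two intervals. Then \(D\) is strictly positive on one of \(x(X)\), \(x(X')\) and strictly negative on the other. List \(X\cup X'\) in increasing order of \(x\), and let \(\sigma\) be the number of adjacent pairs with one point in each set. Then \(\sigma\le\deg D\). We now bound \(\sigma\) from below.

Let \(F\) be the set of tests that are fractional-linear in \(x\). For \(j\in F\), we claim that \(q_j\) has constant sign on \(X\). Otherwise \(a_j=\alpha+\beta/(x-z)\), with values of \(x\) on \(X\) on both sides of \(z\). By H5, \(a_j\) increases with \(x\) on \(X\). Since \(|X|\ge3\), two points lie on the same side of \(z\), which forces \(\beta<0\). But then \(a_j>\alpha\) to the left of \(z\) and \(a_j<\alpha\) to the right, contradicting H5. The same argument shows that \(q_j\) has constant sign on \(X'\).

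Put \(q:=\prod_{j\in F}q_j\) and \(\omega(t):=B_t(0,0)/q(t)\). By Eq.~\eqref{eq:mobius}, the products \(a_I\) with \(I\subseteq F\) span \(\Pol_{|F|}(x)/q\). So \(\omega\) is orthogonal to \(\Pol_{|F|}(x)\). Also, \(\omega\) has a constant nonzero sign on each of \(X\) and \(X'\). Hence some polynomial \(f\) of degree at most \(\sigma\) has \(\omega f(x)>0\) on \(X\cup X'\), and
\[
\sum_{t\in T}\omega(t)\,f(x(t))\prod_{u\in S}\bigl(x(t)-x(u)\bigr)^2>0.
\]
Orthogonality therefore requires \(\sigma+2s\ge|F|+1\ge m-2\nu+1\). With Eqs.~\eqref{eq:counts} and~\eqref{eq:degree},
\[
m+1-2\nu-2s\ \le\ \sigma\ \le\ 2(2k-s-m-2-\nu).
\]
The terms in \(s\) and \(\nu\) cancel, leaving \(3m\le4k-5\), a contradiction.
\end{proof}

Part~(ii) does not assume a common odds ratio. If one site has higher risk in every state of an ordered model, no equivalent ordered model can be invariant or can give that site lower risk in every state.

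\subsection{With one test fewer, any two odds ratios can be confused}

The constructions reverse Lemma~\ref{lem:structure}: we choose a matrix polynomial and read two models from its values.

\begin{lemma}[interpolation construction]\label{lem:build}
Let \(x_1<\dots<x_n\), let \(G\) be a \(2\times2\) matrix of real polynomials of degree at most \(d\), and let \(m=n-2-d\ge1\). Let \(z_1,\dots,z_p\), with \(0\le p\le m\), be real numbers different from all \(x_i\). Suppose that
\begin{equation}\label{eq:B}
B_i:=\frac{\prod_{j=1}^p(x_i-z_j)}{\Pi'(x_i)}\,G(x_i)
\end{equation}
is nonzero and equals \(N_i-N'_i\), where each of \(N_i,N'_i\) is positive or zero. After a common normalization, the nonzero \(N_i\) and the nonzero \(N'_i\) are the tables of two equivalent models with \(m\) tests satisfying H1 and H3. If \(p=0\), the models are ordered and all tests have the same positivity rates.
\end{lemma}

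\begin{proof}
Take \(a_j=1/(x-z_j)\) for \(j\le p\) and \(a_j=x\) for \(j>p\). Each \(a_I\prod_{j\le p}(x-z_j)\) is a polynomial of degree at most \(m\), so Eq.~\eqref{eq:lagrange} gives Eq.~\eqref{eq:equiv}. Replace each \(a_j\) by an increasing affine image whose values at the \(x_i\) lie in \((0,1)\). This preserves injectivity and the span of the \(a_I\). The case \(I=\varnothing\) shows that both families of tables have the same total mass, and we divide by it.
\end{proof}

\begin{lemma}[a shared state]\label{lem:split}
Let \(B\) be positive or negative, and let \(\rho,\rho'>0\). Then \(B=N-N'\) for positive tables with \(\OR(N)=\rho\) and \(\OR(N')=\rho'\).
\end{lemma}

\begin{proof}
By symmetry assume that \(B\) is positive. The positive tables \(N'\) with odds ratio \(\rho'\) form a hyperplane in logarithmic coordinates, so they form a connected set. As \(z\to\infty\), \(\OR(N'+B)\) tends to \(\infty\) for \(N'=\left(\begin{smallmatrix}z&1\\1&\rho'/z\end{smallmatrix}\right)\) and to \(0\) for \(N'=\left(\begin{smallmatrix}1&z\\1/(\rho'z)&1\end{smallmatrix}\right)\). By continuity it takes the value \(\rho\).
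\end{proof}

\begin{theorem}[lower bounds]\label{thm:lower}
Fix distinct \(\rho,\rho'>0\). In each case below, \(\M_{k,m}\) contains equivalent models \(M,M'\) with the stated properties.

(i) If \(m<\frac43(k-1)\): both are ordered, with common odds ratios \(\rho\) and \(\rho'\).

(ii) If \(m<\frac32(k-1)\): they have common odds ratios \(\rho\) and \(\rho'\).

(iii) If \(m<2(k-1)\): both are ordered, \(M\) has common odds ratio \(\rho\), and one state of \(M'\) has odds ratio \(\rho'\).
\end{theorem}

\begin{proof}
Deleting tests preserves all these properties, so it suffices to treat the largest \(m\) in each case. In (i) and (ii) we may assume \(\rho<\rho'\).

\emph{The matrix polynomial.} Fix \(\kappa>\rho'\) and put \(b(x):=\kappa(1-x^{-2})\), which increases from \(0\) to \(\kappa\) on \((1,\infty)\). Choose finitely many distinct \emph{low centers} \(u_i>1\) with \(b(u_i)<\rho\), and finitely many distinct \emph{high centers} \(w_i>1\) with \(b(w_i)>\rho'\). For small \(\varepsilon>0\) define
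\begin{equation}\label{eq:G}
\begin{aligned}
G_{11}&:=\kappa(x-1)\prod_i(x-u_i)\prod_i(x-w_i-\varepsilon),\\
G_{00}&:=(x+1)\prod_i(x-u_i)\prod_i(x-w_i+\varepsilon),\\
G_{10}&:=x\prod_i(x-u_i-\varepsilon)\prod_i(x-w_i),\\
G_{01}&:=x\prod_i(x-u_i+\varepsilon)\prod_i(x-w_i).
\end{aligned}
\end{equation}
The degree \(d\) is one more than the number of centers. Call \([-1,1]\) and the closed intervals of radius \(\varepsilon\) about the centers \emph{barriers}. For small \(\varepsilon\) they are disjoint, and we call the \(d+1\) remaining open intervals \emph{cells}. Each entry of \(G\) has a positive leading coefficient and exactly one root in each barrier. Hence \(G\) is positive or negative on each cell, and its sign changes across each barrier.

On the cells,
\[
R(x):=\OR(G(x))=b(x)\,\frac{\prod_i\bigl(1-\varepsilon^2/(x-w_i)^2\bigr)}{\prod_i\bigl(1-\varepsilon^2/(x-u_i)^2\bigr)}
\]
is continuous and positive. It tends to \(0\) at \(\pm1\) and at each \(w_i\pm\varepsilon\), to \(\infty\) at each \(u_i\pm\varepsilon\), and to \(\kappa\) at \(\pm\infty\). Fix a point just to the right of each low center where \(b<\rho\), and a point just to the left of each high center where \(b>\rho'\). At these points \(R\to b\) as \(\varepsilon\to0\), so for small \(\varepsilon\) the same inequalities hold for \(R\).

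We will select points of type \(X\), where \(R=\rho\), and points of type \(X'\), where \(R=\rho'\).

\emph{Part (i) for \(k=3\ell+2\).} Use \(\ell\) low and \(\ell\) high centers, so \(d=2\ell+1\). The intermediate value theorem supplies the points in Table~\ref{tab:cells}. For \(\ell=0\), only the two unbounded cells occur.

\begin{table}[ht]
\centering\small
\caption{Points selected in Theorem~\ref{thm:lower}(i), from left to right.}\label{tab:cells}
\begin{tabular}{@{}lcll@{}}
\toprule
Cell & Number & Successive values of \(R\) & Types\\
\midrule
Left unbounded & \(1\) & \(\kappa\), \(0\) & \(X',X\)\\
From \(1\) to the first low center & \(1\) & \(0\), \(\infty\) & \(X,X'\)\\
Between low centers & \(\ell-1\) & \(\infty\), below \(\rho\), \(\infty\) & \(X',X,X'\)\\
From last low to first high center & \(1\) & \(\infty\), below \(\rho\), above \(\rho'\), \(0\) & \(X',X,X',X\)\\
Between high centers & \(\ell-1\) & \(0\), above \(\rho'\), \(0\) & \(X,X',X\)\\
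Right unbounded & \(1\) & \(0\), \(\kappa\) & \(X,X'\)\\
\bottomrule
\end{tabular}
\end{table}

There are \(3\ell+2\) points of each type. Form Eq.~\eqref{eq:B} with \(p=0\). Neighbors within a cell have different types, and \(B_i\) changes sign between them because \(\Pi'\) does. Neighbors across a barrier have the same type, and \(B_i\) keeps its sign because both \(G\) and \(\Pi'\) change sign. Thus \(B_i\) is positive at all points of one type and negative at all points of the other. Lemma~\ref{lem:build} gives the required models, with
\[
m=(6\ell+4)-2-(2\ell+1)=4\ell+1.
\]

\emph{Part (ii) for \(k=2d\).} Use no low centers and \(d-1\) high centers. In each bounded cell, \(R\) rises from \(0\) to above \(\rho'\) and returns to \(0\). Select points of types \(X,X',X',X\) there, and place one \(z_j\) between the two points of type \(X'\). Treat the unbounded cells as before. There are \(2d\) points of each type.

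Neighbors have the same type exactly when a barrier or some \(z_j\) separates them. These are exactly the places where \(B_i\) keeps its sign, so again the type determines the sign. Lemma~\ref{lem:build} applies with \(m=3d-2\) and \(p=d-1\le m\).

\emph{The remaining values of \(k\).} Append a point to the right of all selected points and barriers. Every earlier \(B_i\) is multiplied by a negative scalar, and the new matrix is positive or negative. Rescale the earlier tables by the absolute values of these scalars, which preserves their odds ratios. Lemma~\ref{lem:split} makes the new point a shared state with the required odds ratio in each model. By Lemma~\ref{lem:build}, this replaces \((k,m)\) by \((k+1,m+1)\).

Appending one or two points in (i), and one point in (ii), we obtain all the pairs
\begin{align*}
\text{(i)}\quad &(k,m)=(3\ell+2,\,4\ell+1),\ (3\ell+3,\,4\ell+2),\ (3\ell+4,\,4\ell+3), &&\ell\ge0,\\
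\text{(ii)}\quad &(k,m)=(2d,\,3d-2),\ (2d+1,\,3d-1), &&d\ge1.
\end{align*}
Each list covers every \(k\ge2\), and in each pair \(m\) is the largest integer below the stated bound.

\emph{Part (iii).} Take \(n=2k-1\), \(p=0\), and a constant positive \(G\) with odds ratio \(\rho\), so \(m=2k-3\). The first \(2k-2\) matrices \(B_i\) alternate in sign and give each model \(k-1\) states with odds ratio \(\rho\). Split the last matrix by Lemma~\ref{lem:split}.
\end{proof}

\begin{theorem}[exact identification thresholds]\label{thm:exact}
Biological invariance is identifiable

(i) over \(\M_{k,m}\), or over its ordered models, if and only if \(m\ge2(k-1)\);

(ii) over the models with a common odds ratio if and only if \(m\ge\frac32(k-1)\);

(iii) over the ordered models with a common odds ratio if and only if \(m\ge\frac43(k-1)\).

In (ii) and (iii), the same condition is necessary and sufficient for identifiability of the common odds ratio.
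\end{theorem}

\begin{proof}
Sufficiency follows from Proposition~\ref{prop:rank}(i), Theorem~\ref{thm:upper}(i), and Theorem~\ref{thm:upper}(ii), respectively. Necessity follows from Theorem~\ref{thm:lower} with \(\rho=1\).
\end{proof}

Requiring a case-mix difference, as in \cite{shahin}, leaves these thresholds unchanged. Sufficiency does not use it. The pairs constructed with \(\rho=1\) have \(m\ge k-1\) before any tests are deleted, so by Proposition~\ref{prop:rank}(ii) both members already have unequal case mix.

The next result shows that the savings are specific to the question asked. The \emph{standardized risk difference} is
\[
\sum_t\Phi(N_t),\qquad \Phi(N):=N_{++}\left(\frac{N_{11}}{N_{1+}}-\frac{N_{01}}{N_{0+}}\right).
\]

\begin{proposition}[the average effect needs more tests]\label{prop:rd}
If \(m<2(k-1)\), the standardized risk difference is not identifiable, even over the ordered models with a known common odds ratio of \(2\).
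\end{proposition}

\begin{proof}
Use the construction of Theorem~\ref{thm:lower}(iii) with \(G=\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)\), scaling all \(B_i\) so that the last equals \(G\). Split it as \(N-N'\), with \(N=\left(\begin{smallmatrix}2&4\\2&8\end{smallmatrix}\right)\) and \(N'=\left(\begin{smallmatrix}1&3\\1&6\end{smallmatrix}\right)\). Every table in both models has odds ratio \(2\). The other \(B_i\) are multiples of \(G\) that sum to \(-G\), and \(\Phi\) is homogeneous of degree one. Before normalization, the two standardized risk differences therefore differ by
\[
\Phi(N)-\Phi(N')-\Phi(G)=\frac{32}{15}-\frac{33}{28}-\frac56=\frac{17}{140}\ne0.\qedhere
\]
\end{proof}

\subsection{A worked instance}\label{sec:example}

Table~\ref{tab:example} gives a pair with three ordered states and two tests. Read \(Y=1\) as death. Within a state, each test is positive with probability \(a\). In \(M\), mortality in the three states is \(0.2\), \(0.1\), and \(0.4\) at both sites. In \(M'\), the odds of death are \(1/9\), \(1/6\), and \(1\) at site~0, and \(1/6\), \(1/4\), and \(3/2\) at site~1.

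\begin{table}[ht]
\centering\small
\caption{Equivalent models with \(k=3\) and \(m=2\). Entries are \(620\,N_t(e,y)\).}\label{tab:example}
\begin{tabular}{@{}lcrrrrc@{}}
\toprule
& & \multicolumn{2}{c}{Site 0} & \multicolumn{2}{c}{Site 1} & \\
Model & \(a\) & Survive & Die & Survive & Die & Odds ratio\\
\midrule
\(M\)  & 0.3 & 32 & 8 & 96 & 24 & 1\\
       & 0.5 & 198 & 22 & 108 & 12 & 1\\
       & 0.7 & 24 & 16 & 48 & 32 & 1\\
\midrule
\(M'\) & 0.1 & 9 & 1 & 30 & 5 & \(3/2\)\\
       & 0.5 & 240 & 40 & 216 & 54 & \(3/2\)\\
       & 0.9 & 5 & 5 & 6 & 9 & \(3/2\)\\
\bottomrule
\end{tabular}
\end{table}

To check equivalence, put \(\xi:=(a-0.5)/0.2\) and sum each column with weights \(1\), \(\xi\), and \(\xi^2\). In both models the four columns give
\[
(254,-8,56),\qquad(46,8,24),\qquad(252,-48,144),\qquad(68,8,56).
\]
Hence Eq.~\eqref{eq:equiv} holds. A third test of the same kind separates the pair, because weight \(\xi^3\) gives \(-8\) and \(-32\) in the first column. By Theorem~\ref{thm:exact}, three tests separate every three-state pair with different common odds ratios.

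\subsection{Continuous results and selective ordering leave the thresholds unchanged}

For tests with general values, read H3 as saying that different states give each test different laws. For real-valued tests, read H5 as saying that these laws increase stochastically along one ordering of the states.

\begin{corollary}[general tests]\label{cor:general}
(i) Theorem~\ref{thm:exact} holds for tests with general values. Its lower bounds can be attained by tests with continuous distributions.

(ii) Its sufficiency statements hold for the law among tested patients if the probability of receiving the full panel, given all other variables, is a positive function of \((Z^\star,E)\).
\end{corollary}

\begin{proof}
(i) Given two models, choose for each test a measurable \(f_j\) with values in \([0,1]\) whose mean differs between any two states of the same model. It exists because each pair of states excludes a proper subspace of the bounded measurable functions, and finitely many proper subspaces cannot cover a real vector space. In the ordered case take any strictly increasing \(f_j\). Replacing \(V_j\) by an independent Bernoulli draw with mean \(f_j(V_j)\) preserves equivalence, the tables, and the assumptions. This gives sufficiency. For necessity, replace each binary result in Theorem~\ref{thm:lower} by that result plus independent standard normal noise.

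(ii) Conditioning on being tested preserves H1 and the laws of the tests. It multiplies each row of each table by a positive number, which changes no risk or odds ratio.
\end{proof}

Shahin and colleagues made the observation in part~(ii) for two states, subject to a case-mix difference among tested patients. That condition is not needed here.

\section{Discussion}

\subsection{What a study should specify}

A claim that routine tests identify biological invariance should state how many physiological states are allowed and what form a violation may take. Table~\ref{tab:thresholds} converts those choices into a panel size. An assumed severity ordering saves nothing when the violation may be confined to one state. It becomes useful when the site effect has the same direction in all states.

\begin{table}[ht]
\centering\small
\caption{The smallest number of tests that identifies biological invariance.}\label{tab:thresholds}
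\begin{tabular}{@{}lcccccc@{}}
\toprule
Restrictions beyond H1--H3 & Threshold & \(k=2\) & \(3\) & \(4\) & \(7\) & \(10\)\\
\midrule
None, or ordered states alone & \(2(k-1)\) & 2 & 4 & 6 & 12 & 18\\
Common odds ratio & \(\lceil3(k-1)/2\rceil\) & 2 & 3 & 5 & 9 & 14\\
Common odds ratio and ordered states & \(\lceil4(k-1)/3\rceil\) & 2 & 3 & 4 & 8 & 12\\
\bottomrule
\end{tabular}
\end{table}

The effect measure also matters. With seven ordered states and eight tests, a common odds ratio is always identified. Converting it into a standardized number of excess deaths requires information that those tests may not contain (Proposition~\ref{prop:rd}).

\subsection{Implications for proxy adjustment}

The proofs use only the joint distribution, so \(E\) may be a treatment and \(Z^\star\) an unmeasured confounder. Theorem~\ref{thm:upper} then identifies a homogeneous odds ratio, risk ratio, or risk difference in cases where the indicators cannot be divided into two proxies of full rank. Theorems~\ref{thm:upper}(ii) and~\ref{thm:lower}(i) also settle a latent form of Simpson's paradox. Among ordered models, one observed distribution can support both ``beneficial in every stratum'' and ``harmful in every stratum'' exactly when \(m<\frac43(k-1)\).

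\section{Limitations}

The results assume a known bound on the number of states and tests that are conditionally independent and separate all states. The thresholds concern the whole model class. For large \(k\), almost every model is identified with far fewer tests \cite{allman}, so the pairs of Theorem~\ref{thm:lower} are exceptional. Removing a null set does not restore uniform inference, however. At a fixed sample size, rejection probabilities are continuous in the parameters, so a procedure of level \(\alpha\) on a dense set of invariant models has power at most \(\alpha\) at the corresponding \(M'\), and little more nearby.

H5 orders the tests and places no restriction on how risk varies with severity. Further shape restrictions could lower the thresholds. The positive results apply to any pair of sites in a larger study, but we have not determined how much additional sites with varied case mix can save. We prove sharpness for the odds ratio and only sufficiency for a common risk ratio or risk difference. We give no estimator or convergence rate.

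\section{Conclusion}

The two-test remedy for binary physiology is the first case of three different thresholds. With \(k\) states, biological invariance requires \(2(k-1)\) tests against arbitrary site effects, \(\lceil\frac32(k-1)\rceil\) against a common odds ratio, and \(\lceil\frac43(k-1)\rceil\) when the states are also ordered. Below each threshold, some observed distribution is generated both with and without a site effect.

\section*{Declarations}

\paragraph{Data and code availability.} This work is theoretical and relies on no data or software.

\end{document}
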